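# Limit sets of truncated enclosures in global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-bound methods for problems with $m$ objectives terminate with a box enclosure of the nondominated set. Eichfelder and Stein proposed to truncate its lengthy boxes, with a guarantee for $m=2$ and heuristically for $m\ge3$. We ask what truncated enclosures converge to when the accuracy $\varepsilon$ tends to zero, and how fast. For all $m\ge2$ and $K>m-1$, truncation combined with a discarding test retains the set $Y^K$ of Geoffrion properly nondominated points with trade-off bound $K$, and it converges to $Y^K$ in the Hausdorff metric. The speed at which the excess over $Y^L$, $L\ge K$, tends to zero changes at the threshold $K^*=(m-1)(K+1)-1$. It is linear for $L>K^*$, and it can be arbitrarily slow for $L<K^*$, even for smooth problems. For $L=K^*$ and almost every $K$ the excess is $o(\varepsilon^{1/m})$ if $m\ge3$, whereas for $m=2$ an integral test shows that a logarithmic factor is needed. In the worst case over problems and terminal outputs, these rates are optimal among all postprocessing rules which use only the terminal output and always retain $Y^K$.

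**KEYWORDS**
Enclosure, truncation, proper nondominance, trade-off bound, rate of convergence, branch-and-bound

## 1. Introduction

We consider multiobjective optimization problems

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X,\tag{MOP}$$

where $X\subseteq\mathbb R^n$ is a box, $f$ and $g$ are continuous, and $f$ has $m\ge2$ components. The feasible set $M$ is assumed to be nonempty, so that $Y=f(M)$ is nonempty and compact. Conversely, every nonempty compact set $Y\subseteq\mathbb R^m$ arises in this way: take the identity for $f$, the smallest box containing $Y$ for $X$, and $g=\operatorname{dist}(\cdot,Y)$.

The branch-and-bound framework from [5] encloses the nondominated set $Y_N$ of $Y$ in a union of boxes whose shortest edges lie below a given accuracy $\varepsilon$; see [4] for a survey of such enclosures. Eichfelder and Stein [6] showed that for $\varepsilon\to0$ the enclosures converge to a part of the boundary of $Y+\mathbb R^m_+$, which may be much larger than $Y_N$. They therefore suggested truncating the long edges of the boxes. For $m=2$ they used an auxiliary optimization problem per box to ensure that no Geoffrion properly nondominated point with a given trade-off bound is lost. For $m\ge3$ their argument breaks down, and they left the truncation as a heuristic. The limit behaviour of the truncated enclosures is not addressed in [6] and, as far as we know, has not been studied since.

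This article determines their limit set and the speed of convergence. Let $Y^K$ be the set of Geoffrion properly nondominated points with trade-off bound $K>m-1$. In Section 3 we construct, for every $m$ and without auxiliary problems, a truncated enclosure $T_K\supseteq Y^K$ which converges to $Y^K$. For a stopping criterion one also needs to know how close the points of $T_K$ are to points with an acceptable trade-off bound $L\ge K$. Section 4 shows that the answer is governed by

$$K^*:=(m-1)(K+1)-1 .$$

| Case | Excess of $T_K$ over $Y^L$ |
|---|---|
| $L>K^*$ | $O(\varepsilon)$, with a constant depending only on $m,K,L$ |
| $K\le L<K^*$ (hence $m\ge3$) | may tend to zero arbitrarily slowly, even for smooth $f,g$ |
| $L=K^*$, $m\ge3$ | $o(\varepsilon^{1/m})$ for almost every $K$ |
| $L=K^*=K$, $m=2$ | $o(\psi(\varepsilon))$ for almost every $K$, if the rate $\psi$ satisfies $\int_0^1 d\varepsilon/\psi(\varepsilon)^2<\infty$ |

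The exceptional null sets depend on the problem. In the worst case, no entry can be improved by a rule which works with the terminal output alone and never loses a point of $Y^K$. Thus there is a real difference between two and more objectives. Truncation is safe for every $m$, but for $m\ge3$ a guaranteed speed costs the factor $m-1$ in $K+1$.

Several ingredients are known. Geoffrion points [8] with a preset bound, and qualitative convergence of approximate versions of them, are studied in [13]. The comparison of trade-off bounds with augmented Chebyshev functionals goes back to [10,15]. Our linear estimate combines this comparison with the argument behind Ekeland's principle [7], whose use for the stability of cone extremal points appears in [1]. Hölder estimates for minimal points were obtained in [2] under growth assumptions on the set, while we only assume compactness. The recent work [14] converts the width of an enclosure into other gap-type and volume-type quality measures. What we add is the truncation for general $m$, the necessity of the threshold $K^*$, and the exact rates at this threshold.

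## 2. Preliminaries

Inequalities between vectors are meant componentwise, $e$ is the all ones vector, and $e_j$ is the $j$-th unit vector. We write $\max v$ and $\min v$ for the largest and smallest entry of $v$, and $\operatorname{osc}v:=\max v-\min v$. Distances refer to the maximum norm $\|\cdot\|$, and $\operatorname{ex}(A,A'):=\sup_{a\in A}\operatorname{dist}(a,A')$ is the excess of $A$ over $A'$. A *rate* is an increasing bijection $\psi$ of $[0,\infty)$.

We adopt the setting of [6]. Let $Z=[\underline z,\overline z]$ be a box with $f(X)\subseteq\operatorname{int}Z$, and let $\omega_j:=\max_{x\in X}f_j(x)$. A finite set $\mathcal F\subseteq Y$ is stable if its points are mutually incomparable. Its finite set $\operatorname{lub}(\mathcal F)\subseteq Z$ of local upper bounds [11] satisfies

$$\operatorname{int}Z\setminus(\mathcal F+\mathbb R^m_+)=\{z\in\operatorname{int}Z\mid z<ub\text{ for some }ub\in\operatorname{lub}(\mathcal F)\}.\tag{1}$$

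For finite sets $LB,UB$ the enclosure $E(LB,UB)$ is the union of the boxes $[\ell b,ub]$ with $\ell b\in LB$, $ub\in UB$ and $\ell b\le ub$. Its width $w(LB,UB)$ is the largest value of $\min(ub-\ell b)$ among these boxes.

**Definition 2.1.** *A triple $(\mathcal F,LB,UB)$ is a terminal output of accuracy $\varepsilon$ if*

*(i) $\mathcal F\subseteq Y$ is finite and stable, and $UB=\operatorname{lub}(\mathcal F)$,*

*(ii) $LB\subseteq[\underline z,\omega]$ is finite, and $Y\subseteq LB+\mathbb R^m_+$,*

*(iii) $w(LB,UB)<\varepsilon<\min(\overline z-\omega)$.*

The methods considered in [6] generate such triples for all small $\varepsilon$, and each triple satisfies $Y_N\subseteq E(LB,UB)$ [6, Sec. 2]. We use the width through the following observation, cf. also [14].

**Lemma 2.2.** *For a terminal output of accuracy $\varepsilon$ and each $\ell b\in LB$ there is some $q\in\mathcal F$ with $q\le\ell b+\varepsilon e$.*

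**Proof.** The point $\ell b+\varepsilon e$ lies in $\operatorname{int}Z$. If there were no such $q$, then (1) would yield some $ub>\ell b+\varepsilon e$, contradicting (iii). □

A point $y\in Y_N$ belongs to $Y^K$ if, for all $y'\in Y$ and all $j$ with $y'_j<y_j$, there is some $i$ with $y'_i>y_i$ and $y_j-y'_j\le K(y'_i-y_i)$. We define

$$\gamma_K(v):=\frac{\max v+K\min v}{K+1}=\min v+\frac{\operatorname{osc}v}{K+1}$$

and the compact sets

$$Y^{K,\varepsilon}:=\{y\in Y\mid\gamma_K(y-y')\le\varepsilon\ \text{ for all }y'\in Y\}.$$

Distinguishing the cases $\max(y-y')>0$ and $\max(y-y')\le0$ shows $Y^K=Y^{K,0}$. The function $\gamma_K$ is monotone and positively homogeneous with $\gamma_K(v+te)=\gamma_K(v)+t$, so it is $1$-Lipschitz. It is nonincreasing in $K$, and

$$\gamma_K(v)\le\frac{e^\top v}{m}-\Big(\frac1m-\frac1{K+1}\Big)\operatorname{osc}v .\tag{2}$$

From now on let $m-1<K\le L$. By (2), the set $Y^K$ then contains every minimizer of $e^\top y$ over $Y$ and is nonempty. We put

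$$\rho_{K,L}(\varepsilon):=\operatorname{ex}(Y^{K,\varepsilon},Y^L).$$

This number is nondecreasing in $\varepsilon$ and $K$ and nonincreasing in $L$. By compactness it tends to zero with $\varepsilon$.

## 3. The limit set of the truncated enclosures

### 3.1. A box truncation for any number of objectives

Given a terminal output of accuracy $\varepsilon$, we discard all lower bounds outside of

$$LB_K:=\{\ell b\in LB\mid\gamma_K(\ell b-q)\le0\text{ for all }q\in\mathcal F\}$$

and cut the edges of the remaining boxes at length $(K+1)\varepsilon$:

$$T_K:=\bigcup_{\ell b\in LB_K,\ ub\in UB}[\ell b,ub]\cap[\ell b,\ell b+(K+1)\varepsilon e].$$

**Theorem 3.1.** *Every terminal output of accuracy $\varepsilon$ satisfies $Y^K\subseteq T_K$ and*

$$\operatorname{ex}(T_K,Y^L)\le\rho_{K,L}(2\varepsilon)+(2K+1)\varepsilon .$$

*In particular, $T_K$ converges to $Y^K$ in the Hausdorff metric for $\varepsilon\to0$.*

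**Proof.** Let $y\in Y^K$, and let $[\ell b,ub]$ be any box of the enclosure containing $y$. Monotonicity of $\gamma_K$ gives $\ell b\in LB_K$. The point $q$ from Lemma 2.2 satisfies $\min(y-q)\ge-\varepsilon$, so that $\gamma_K(y-q)\le0$ implies $\max(y-q)\le K\varepsilon$. Hence $y\le q+K\varepsilon e\le\ell b+(K+1)\varepsilon e$, and $y\in T_K$.

Now let $\ell b\in LB_K$ be arbitrary, and choose $q$ by Lemma 2.2. As before we find $-\varepsilon e\le\ell b-q\le K\varepsilon e$. Thus all truncated boxes with lower bound $\ell b$ lie within distance $(2K+1)\varepsilon$ of $q$. For each $y'\in Y$, property (ii) and Lemma 2.2 provide some $q'\in\mathcal F$ with $q'\le y'+\varepsilon e$. Therefore

$$\gamma_K(q-y')\le\gamma_K(\ell b-q')+2\varepsilon\le2\varepsilon,$$

that is, $q\in Y^{K,2\varepsilon}$. This proves the estimate, and the choice $L=K$ yields the convergence. □

The first part of the proof works for every $K>0$. It shows that the heuristic from [6, Sec. 4.2] with cut-off length $c'\varepsilon$, $c'>1$, never removes a point with trade-off bound $c'-1$ from any box.

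The factor $K+1$ cannot be reduced. For $0<t<\varepsilon$ and a large box $Z$, take $Y=\{te,(K+1)te_1\}$, $\mathcal F=\{te\}$ and $LB=\{0\}$. Then the width is $t$, and $(K+1)te_1$ lies in $Y^K$.

### 3.2. A lower bound for all postprocessing rules

A *rule* assigns a set $T\subseteq\mathbb R^m$ to the data $(Z,\varepsilon,\mathcal F,LB,UB)$. We call it *$K$-safe* if $Y^K\subseteq T$ holds for every problem for which these data form a terminal output. By Theorem 3.1 the rule $T_K$ is $K$-safe.

**Proposition 3.2.** *For every problem MOP and all sufficiently small $\varepsilon>0$ there is a terminal output of accuracy $\varepsilon$ on which every $K$-safe rule satisfies*

$$\operatorname{ex}(T,Y^L)\ge\max\{\varepsilon/3,\ \rho_{K,L}(\varepsilon/3)/2\}.$$

**Proof.** Put $\sigma:=\varepsilon/3$. Let $\mathcal F$ consist of the nondominated points of a finite $\sigma$-net in $Y$, and let $LB:=\mathcal F-2\sigma e$ and $UB:=\operatorname{lub}(\mathcal F)$. Then $Y-\sigma e\subseteq LB+\mathbb R^m_+$. By (1), no $q\in\mathcal F$ and $ub\in UB$ satisfy $q<ub$, so the width is at most $2\sigma$. For small $\varepsilon$ we obtain a terminal output.

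Let $y\in Y^{K,\sigma}$ and $z:=y-\sigma e$. The same data form a terminal output for the image set $Y':=Y\cup\{z\}$, realized as in the introduction. Since $z\in(Y')^K$, safety forces $z\in T$. This gives $\operatorname{ex}(T,Y^L)\ge\rho_{K,L}(\sigma)-\sigma$.

For $y\in Y^K$ we also have $\operatorname{dist}(z,Y)\ge\sigma$, because $y$ is nondominated. Hence $\operatorname{ex}(T,Y^L)\ge\sigma$, and the two estimates imply the assertion. □

By Theorem 3.1 and Proposition 3.2, the best possible speed is that of $\rho_{K,L}(\varepsilon)+\varepsilon$, up to constant factors in value and argument. It remains to study $\rho_{K,L}$.

## 4. The speed of convergence

### 4.1. Linear speed above the threshold

For $m\ge3$ the function $\gamma_K$ is not concave. We compare it with the augmented functionals

$$h_\alpha(v):=\min v+\alpha\sum_{i=1}^m(v_i-\min v)=(1-m\alpha)\min v+\alpha\,e^\top v,\qquad0<\alpha<1/m.$$

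They are superadditive and satisfy $h_\alpha(v)\le e^\top v/m$. The sum in their definition lies between $\operatorname{osc}v$ and $(m-1)\operatorname{osc}v$. With $\alpha_K:=1/(K^*+1)$ this gives

$$h_{\alpha_K}\le\gamma_K\qquad\text{and}\qquad\gamma_L\le h_{1/(L+1)}.\tag{3}$$

The sets

$$P(\alpha):=\{y\in Y\mid h_\alpha(y-y')\le0\text{ for all }y'\in Y\}$$

decrease as $\alpha$ grows, and (3) yields $P(1/(L+1))\subseteq Y^L$. In particular, $P(\alpha_K)\subseteq Y^{K^*}$, and all sets $P(\alpha)$ lie in $Y_N$.

**Lemma 4.1.** *For $y\in Y^{K,\varepsilon}$ and $0<\beta<\alpha_K$ there is some $z\in P(\beta)$ with $\|y-z\|\le\varepsilon/(\alpha_K-\beta)$.*

**Proof.** Let $z$ minimize $e^\top z$ over the compact set $\{z\in Y\mid h_\beta(y-z)\ge0\}$, which contains $y$. A point $z'\in Y$ with $h_\beta(z-z')>0$ would belong to this set by superadditivity, and it would satisfy $e^\top z'<e^\top z$. Hence $z\in P(\beta)$.

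With $v:=y-z$ and $S:=\sum_i(v_i-\min v)$ we have $\min v+\beta S\ge0$ and, by (3), $\min v+\alpha_KS\le\varepsilon$. Thus $S\le\varepsilon/(\alpha_K-\beta)$. The assertion follows from $\min v\ge-\beta S$ and

$$\max v\le\min v+S\le\varepsilon+(1-\alpha_K)S\le\frac{(1-\beta)\varepsilon}{\alpha_K-\beta}.\qquad□$$

The choice $\beta=1/(L+1)$ proves the first case.

**Theorem 4.2.** *For $L>K^*$, every problem MOP and all $\varepsilon>0$ we have*

$$\rho_{K,L}(\varepsilon)\le\frac{(K^*+1)(L+1)}{L-K^*}\,\varepsilon .$$

### 4.2. No rate below the threshold

We next show that the loss in (3) is not an artefact of the proof. For $\kappa>1$ put

$$r(\kappa):=(\kappa,\dots,\kappa,-1)^\top,\qquad\kappa^*:=(m-1)(\kappa+1)-1.$$

All points of a segment with direction $r(\kappa)$ have trade-off bound $\kappa$. By the following lemma, an arbitrarily small thickening of the segment raises the bound to at least $\kappa^*$, except at one end. We write $B(p,\sigma)$ for the closed Euclidean ball.

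**Lemma 4.3.** *Let $L<\kappa^*$ and $\sigma>0$, and let $Y$ contain the balls $B(p-t\,r(\kappa),\sigma)$ for all sufficiently small $t\ge0$. Then $B(p,\sigma)\cap Y^L=\emptyset$.*

**Proof.** Assume that $y$ lies in the intersection. As a nondominated point it is not interior to $Y$, so $y=p-\sigma\nu$ with $\|\nu\|_2=1$. If $\nu^\top v<0$, then $y-tv\in B(p,\sigma)$ for small $t>0$, and hence $\gamma_L(v)\le0$. Applying this to $v+se$ with small $s>0$ shows that $\gamma_L(v)\ge0$ implies $\nu^\top v\ge0$.

The vectors $e_j$ and $d^j:=(L+1)e_j-e$ satisfy $\gamma_L\ge0$. Thus $\nu\ge0$, $\nu^\top e>0$ and $\nu^\top d^j\ge0$. The identity

$$r(\kappa)=\frac{\kappa+1}{L+1}\sum_{j=1}^{m-1}d^j+\frac{\kappa^*-L}{L+1}\,e$$

now yields $\nu^\top r(\kappa)>0$. For small $t>0$ we obtain $\|t\,r(\kappa)-\sigma\nu\|_2<\sigma$. Then $y$ is an interior point of $B(p-t\,r(\kappa),\sigma)\subseteq Y$, a contradiction. □

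**Theorem 4.4.** *Let $m\ge3$ and $K\le L<K^*$. For every rate $\psi$ there is a problem MOP with $C^\infty$ functions $f,g$ such that $\rho_{K,L}(\varepsilon)\ge\psi(\varepsilon)$ for all sufficiently small $\varepsilon>0$.*

**Proof.** Choose $\kappa\in(1,K)$ with $\kappa^*>L$, and put $r:=r(\kappa)$. Then

$$\gamma_K(tr)\le-c|t|\quad\text{for all }t\in\mathbb R,\qquad c:=\frac{\min\{K-\kappa,K\kappa-1\}}{K+1}\in(0,1).$$

Let $\chi$ be a $C^\infty$ function with $\chi(0)=0$, $0\le\chi'\le c$ and $0<\chi(t)\le\psi^{-1}(t)$ for $t\in(0,1]$. A sum of smooth steps, located in the intervals $[1/(j+1),1/j]$ and with sufficiently small positive heights, has these properties. Consider

$$f(t,z):=-tr+\chi(t)z,\qquad g(t,z):=\|z\|_2^2-1,\qquad(t,z)\in[0,1]\times[-1,1]^m.$$

The image set $Y$ is the union of the balls $B(-tr,\chi(t))$, $t\in[0,1]$.

For every feasible point $(t',z)$ we have

$$\gamma_K(-tr-f(t',z))\le-c|t'-t|+\chi(t')\le\chi(t),$$

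so that $-tr\in Y^{K,\chi(t)}$. Since $\chi$ is nondecreasing, Lemma 4.3 applies to all balls with $0<t<1$ and gives $Y^L\subseteq\{0\}\cup B(-r,\chi(1))$. The latter ball does not contain the origin. Hence $\operatorname{dist}(-tr,Y^L)\ge\kappa t\ge t$ for small $t$, and the choice $t=\psi(\varepsilon)$ completes the proof. □

Perturbing the trade-off bound does not help here. For $K<L<K^*$, monotonicity shows that the same problem satisfies $\rho_{K',K'}(\varepsilon)\ge\psi(\varepsilon)$ for all $K'\in[K,L]$ simultaneously.

### 4.3. The threshold for more than two objectives

In the remaining case $L=K^*$ we write $\rho_K:=\rho_{K,K^*}$. Let $\pi$ be the orthogonal projection onto $H:=\{v\mid e^\top v=0\}$.

A *$\delta$-cell* is a cube $\delta(p+[0,1)^m)$, $p\in\mathbb Z^m$, which meets $Y_N$. Two different $\delta$-cells cannot differ by a multiple of $e$, since each point of one would dominate each point of the other. Hence their lower corners project to different points of the lattice $\delta\,\pi(\mathbb Z^m)\subseteq H$. In particular, there are $O(\delta^{1-m})$ cells for $\delta\to0$. To each cell $Q$ we assign the number

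$$\beta_Q:=\sup\{\beta\in(0,1/m)\mid P(\beta)\cap Q\ne\emptyset\},\qquad\sup\emptyset:=0,$$

which does not depend on $K$. The next lemma holds for all $m\ge2$.

**Lemma 4.5.** *Let $0<\varepsilon<\alpha_K\delta$, and let $y\in Y^{K,\varepsilon}$ satisfy $\operatorname{dist}(y,Y^{K^*})>2\delta$. Then there is a $\delta$-cell $Q$ with $\operatorname{dist}(y,Q)\le\delta$ and $\alpha_K\in[\beta_Q,\beta_Q+\varepsilon/\delta]$.*

**Proof.** Lemma 4.1 provides a point of $P(\alpha_K-\varepsilon/\delta)$ within distance $\delta$ of $y$. Its cell $Q$ satisfies $\beta_Q\ge\alpha_K-\varepsilon/\delta$. All points of $Q$ are within distance $2\delta$ of $y$, so $Q$ misses $P(\alpha_K)\subseteq Y^{K^*}$. This gives $\beta_Q\le\alpha_K$. □

For $m\ge3$ only few cells can occur in Lemma 4.5, because the boundary of $Y+\mathbb R^m_+$ must have a kink near $y$. To make this precise we use the Tammer–Weidner functional [9]

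$$\varphi(z):=\min_{y'\in Y}\max(y'-z).$$

It is $1$-Lipschitz and nonpositive on $Y$, and it satisfies $\varphi(z+te)=\varphi(z)-t$. For $i\ne j$ and $d:=\frac\delta8(e_i-e_j)$ we consider the second difference

$$\Delta^\delta_{ij}\varphi(z):=\varphi(z+d)+\varphi(z-d)-2\varphi(z),$$

which is $4$-Lipschitz and depends only on $\pi z$.

**Lemma 4.6.** *Let $m\ge3$ and $0<\varepsilon\le\alpha_K\delta/32$, and let $y\in Y^{K,\varepsilon}$ satisfy $\operatorname{dist}(y,Y^{K^*})>2\delta$. Then there are $z\in Y$ and $i\ne j$ with $\|y-z\|\le2\delta$ and*

$$\Delta^\delta_{ij}\varphi(z)\ge\frac{\delta}{8(K+1)}.$$

**Proof.** Put $a:=1/(K+1)$ and $\alpha:=\alpha_K=a/(m-1)\le a/2$.

*Step 1: The construction of $z$.*

Let $z$ minimize $e^\top z$ over the compact set

$$\{z\in Y\mid h_\alpha(y-z)\ge0,\ \operatorname{osc}(y-z)\le\delta\},$$

and put $v:=y-z$. By (3),

$$0\le h_\alpha(v)\le\gamma_K(v)\le\varepsilon.\tag{4}$$

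This implies $-a\operatorname{osc}v\le\min v\le\varepsilon$ and hence $\|v\|\le2\delta$.

*Step 2: $\operatorname{osc}v\ge\delta/4$ holds.*

By Step 1 we have $z\notin Y^{K^*}$, so some $z'\in Y$ satisfies $h_\alpha(z-z')\ge\gamma_{K^*}(z-z')>0$. With $v':=y-z'$ we obtain $h_\alpha(v')>0$ and $e^\top z'<e^\top z$. The choice of $z$ therefore forces $\operatorname{osc}v'>\delta$. From $z-z'=v'-v\le v'-(\min v)e$ we conclude

$$0<\gamma_{K^*}(v')-\min v=\gamma_K(v')-(a-\alpha)\operatorname{osc}v'-\min v\le\varepsilon-\frac{a\delta}2+a\operatorname{osc}v,$$

which proves the claim.

*Step 3: The second difference at $z$.*

Let $v_l=\min v$. By (4),

$$\alpha\sum_{i\ne l}(\max v-v_i)=\gamma_K(v)-h_\alpha(v)\le\varepsilon,$$

so that $v_i\ge\max v-\delta/32$ for all $i\ne l$. Choose two different indices $i,j\ne l$ and the corresponding vector $d$. In view of Step 2, both vectors $v\pm d$ have the smallest entry $\min v$, and their largest entries are at least $\max v+3\delta/32$. Hence $\gamma_K(v\pm d)\ge3a\delta/32$.

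For any $p\in\mathbb R^m$ some $y'\in Y$ satisfies $y'\le p+\varphi(p)e$. This gives $\varepsilon\ge\gamma_K(y-y')\ge\gamma_K(y-p)-\varphi(p)$. With $p=z\pm d$ we arrive at

$$\varphi(z\pm d)\ge\frac{3a\delta}{32}-\varepsilon\ge\frac{a\delta}{16}.$$

Together with $\varphi(z)\le0$ this shows the assertion. □

A Lipschitz function cannot have such kinks at many places on many scales. This is a classical fact of quantitative differentiation, cf. [3], and the following proof includes the simple case that we need.

**Theorem 4.7.** *Let $m\ge3$.*

*a) For every problem MOP and almost every $K>m-1$ we have $\rho_K(\varepsilon)=o(\varepsilon^{1/m})$ for $\varepsilon\to0$.*

*b) For every rate $\psi(\varepsilon)=o(\varepsilon^{1/m})$ and all $m-1<K_0<K_1$ there is a problem MOP with $\limsup_{\varepsilon\to0}\rho_K(\varepsilon)/\psi(\varepsilon)=\infty$ for every $K\in[K_0,K_1]$.*

**Proof.** *Step 1: Counting kinks.*

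Fix $K_1>m-1$ and put $c_1:=1/(8(K_1+1))$. We call a $\delta$-cell *kinked* if it has distance at most $3\delta$ from a point $z$ with $\Delta^\delta_{ij}\varphi(z)\ge c_1\delta$ for some $i\ne j$. Let $n_k$ be the number of kinked cells for $\delta=2^{-k}$, $k\in\mathbb N$. We claim

$$\sum_kn_k\,2^{-k(m-1)}<\infty.\tag{5}$$

For each kinked cell, $\Delta^\delta_{ij}\varphi\ge c_1\delta/2$ holds at all points of $H$ within distance $c_1\delta/8$ of $\pi z$. These neighbourhoods lie within distance $O(\delta)$ of the projected corners of their cells. Since the latter are different lattice points, the overlap of the neighbourhoods is bounded independently of $k$.

Let $b:H\to\mathbb R$ be a compactly supported Lipschitz function which agrees with $\varphi$ on a sufficiently large ball. Integration over the neighbourhoods gives

$$n_k\,2^{-k(m-1)}\le C\,4^k\sum_{i\ne j}\big\|\Delta^{2^{-k}}_{ij}b\big\|^2_{L^2(H)}$$

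with $C$ independent of $k$. The second difference with step $d$ multiplies the Fourier transform $\hat b(\zeta)$ by $-4\sin^2(d^\top\zeta/2)$. Moreover,

$$\sum_k4^k\sin^4(2^{-k}t)\le\sum_k\min\{4^k,4^{-k}t^4\}\le3t^2\qquad\text{for all }t\in\mathbb R.$$

By Plancherel's theorem, the series in (5) is thus bounded by a multiple of $\|\nabla b\|^2_{L^2(H)}<\infty$.

*Step 2: Proof of a).*

Fix $R\in\mathbb N$ and put $\varepsilon_k:=R\,2^{-mk}$. Let $K\le K_1$, and let $k$ be so large that $\varepsilon_k\le\alpha_K2^{-k}/32$. If $\rho_K(\varepsilon_k)>2^{1-k}$, then Lemmas 4.5 and 4.6 yield a kinked $2^{-k}$-cell $Q$ with

$$\alpha_K\in[\beta_Q,\ \beta_Q+R\,2^{-k(m-1)}].$$

By (5), these intervals, taken over all $k$ and all kinked cells, have finite total length. The Borel–Cantelli lemma shows that almost every number lies in only finitely many of them.

Since $K\mapsto\alpha_K$ is a diffeomorphism, almost every $K\le K_1$ satisfies $\rho_K(\varepsilon_k)\le2^{1-k}$ for all large $k$. By monotonicity, $\rho_K(\varepsilon)\le4(\varepsilon/R)^{1/m}$ follows for all small $\varepsilon$. Letting $R$ and $K_1$ run through the integers proves a).

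*Step 3: The construction for b).*

Put $c:=1/m-1/(K_0+1)$ and $A:=(K_1+2)/c$. By (2), all $v\in H$ and $K\ge K_0$ satisfy $\gamma_K(v)\le-c\|v\|$. Choose pairwise disjoint closed balls $U_k$ in $H$, with positive radii and not containing the origin, which converge to the origin.

Let $\delta_k>0$ be so small that $A\delta_k$ is below the distance of $U_k$ from the origin and from the other balls. The ball $U_k$ contains $N_k\ge c_k'\delta_k^{1-m}$ points $p_1,\dots,p_{N_k}$ with mutual distances at least $A\delta_k$, where $c'_k>0$ does not depend on $\delta_k$. With $\tau_k:=(K_1+1-K_0)/N_k$ we have

$$\varepsilon_k:=2\delta_k\tau_k\le C_k\delta_k^m,$$

where $C_k$ does not depend on $\delta_k$ either. Due to $\psi(\varepsilon)=o(\varepsilon^{1/m})$, we may decrease $\delta_k$ until $\tau_k\le1$ and $\psi(\varepsilon_k)\le\delta_k/k$ hold.

To the point $p_j$ we attach the capsule

$$\bigcup_{0\le t\le\delta_k}B\big(p_j-t\,r(\kappa_j),\ \delta_k\tau_k\big),\qquad\kappa_j:=K_0+j\tau_k.$$

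It lies within distance $(K_1+2)\delta_k$ of $p_j$. The union $Y$ of the origin and all capsules, for all $k$, is compact.

*Step 4: Proof of b).*

Given $K\in[K_0,K_1]$ and $k$, choose $j$ with $K<\kappa_j\le K+\tau_k$, and put $p:=p_j$. Each point $y'$ of the capsule attached to $p$ satisfies

$$\gamma_K(p-y')\le\delta_k\frac{\kappa_j-K}{K+1}+\delta_k\tau_k\le\varepsilon_k.$$

If $y'$ lies in another capsule, attached to $p'\in U_{k'}$, then $\|p-p'\|\ge A\max\{\delta_k,\delta_{k'}\}$. This gives

$$\gamma_K(p-y')\le-c\|p-p'\|+(K_1+2)\delta_{k'}\le0\qquad\text{and}\qquad\|p-y'\|\ge\delta_k.$$

Both conclusions also hold for $y'=0$. Thus $p\in Y^{K,\varepsilon_k}$.

Because of $K^*<\kappa_j^*$, Lemma 4.3 shows that the capsule of $p$ can meet $Y^{K^*}$ only in its last ball. The distance of this ball from $p$ is at least $(\kappa_j-1)\delta_k\ge\delta_k$. Altogether we obtain $\rho_K(\varepsilon_k)\ge\delta_k\ge k\,\psi(\varepsilon_k)$. □

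### 4.4. The threshold for bicriteria problems

For $m=2$ we have $K^*=K$, so that $\rho_K$ governs the Hausdorff distance of $T_K$ from its limit. Lemma 4.6 is not available in this case, and the rate $\sqrt\varepsilon$ in fact fails.

**Theorem 4.8.** *Let $m=2$.*

*a) If the rate $\psi$ satisfies $\int_0^1d\varepsilon/\psi(\varepsilon)^2<\infty$, then $\rho_K(\varepsilon)=o(\psi(\varepsilon))$ holds for every problem MOP and almost every $K>1$.*

*b) There are a problem MOP and a set $\mathcal K\subseteq(1,\infty)$ of positive measure such that every rate $\psi$ with a divergent integral satisfies $\limsup_{\varepsilon\to0}\rho_K(\varepsilon)/\psi(\varepsilon)=\infty$ for almost every $K\in\mathcal K$.*

For example, the bound $O(\sqrt\varepsilon\,|\log\varepsilon|^\mu)$ is valid for all problems and almost every $K$ if and only if $\mu>1/2$.

**Proof.** For $R>0$ define $\varepsilon_k$ by $R\,\psi(\varepsilon_k)=2^{-k}$. For small $\varepsilon$, the sum of $4^k$ over all $k\in\mathbb N$ with $\varepsilon\le\varepsilon_k$ is comparable to $1/\psi(\varepsilon)^2$. Hence the integral converges if and only if $\sum_k4^k\varepsilon_k<\infty$.

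*Step 1: Proof of a).*

For $\delta=2^{-k}$ and $\varepsilon=\varepsilon_k$, Lemma 4.5 involves $O(2^k)$ intervals of length $2^k\varepsilon_k\to0$. Their total length over all $k$ is finite. As in Step 2 of the previous proof, almost every $K$ satisfies $\rho_K(\varepsilon)\le4R\,\psi(\varepsilon)$ for small $\varepsilon$. Now let $R$ run through a null sequence.

*Step 2: The construction for b).*

Define the nondecreasing, right-continuous function $J$ and the function $s$ by

$$J(\xi):=\frac1{24}\sum_{l\ge10}4^{-l}\lfloor2^l\xi\rfloor,\qquad s(\xi):=\frac{\xi^2}2-J(\xi).$$

Let $Y$ be the closure of the set of points $y(\xi):=(s(\xi)+\xi,\ s(\xi)-\xi)^\top$, $\xi\in[0,1]$. The points added by the closure have the form $y(\xi)+te$ with $t>0$, so they are dominated.

With $\lambda:=(K-1)/(K+1)$ we have

$$\gamma_K(y(\xi)-y(\xi'))=s(\xi)-s(\xi')-\lambda|\xi-\xi'|.\tag{6}$$

For $\xi'\le\xi$ this equals $G(\xi)-G(\xi')$, where $G(\xi):=(\xi-\lambda)^2/2-J(\xi)$.

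Let $\mathcal K$ consist of those $K$ for which $\lambda\in[1/4,3/4]$ and

$$\operatorname{dist}(\lambda,2^{-l}\mathbb Z)\ge2\cdot2^{-3l/2}\quad\text{for all }l\ge10.\tag{7}$$

Condition (7) removes a set of measure at most $\sum_{l\ge10}2\cdot2^{-l/2}<1/4$ from $[1/4,3/4]$. Thus $\mathcal K$ has positive measure.

*Step 3: The behaviour near a dyadic point.*

Let $K\in\mathcal K$, $k\ge10$ and $\delta:=2^{-k}$, and suppose that $\bar\xi=\lambda+\theta\delta$ is an odd multiple of $\delta$ for some $\theta\in(0,1)$. For $|t|<1$ the terms with $l<k$ do not contribute to $J(\bar\xi+t\delta)-J(\bar\xi)$. Hence

$$G(\bar\xi+t\delta)-G(\bar\xi)=\delta^2\Big(\theta t+\frac{t^2}2-u(t)\Big),\qquad u(t):=\frac1{24}\sum_{l\ge0}4^{-l}\lfloor2^lt\rfloor.\tag{8}$$

The sum of $2^{-l}|t|$ over all $l$ with $2^l|t|\ge1$ is at most $2t^2$. This yields

$$0\le u(t)\le\frac{t^2}{12}\quad(0\le t<1),\qquad-\frac1{18}-\frac{t^2}{12}\le u(t)\le-\frac1{18}\quad(-1<t<0).\tag{9}$$

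The function

$$\Phi(\theta):=\sup_{-1<t<0}\Big(u(t)-\theta t-\frac{t^2}2\Big)$$

is convex and $1$-Lipschitz. By (9) we have $\Phi(0)<0$ and, using $t=-1/2$, also $\Phi(1/2)>0$. Therefore $\Phi$ has a zero $\theta_0\in(0,1/2)$, and $0<\Phi(\theta)\le\theta-\theta_0$ holds for $\theta>\theta_0$.

*Step 4: $\theta>\theta_0$ implies $\rho_K((\theta-\theta_0)\delta^2)\ge\theta_0\delta/2$.*

The function $G$ is nonincreasing on $[0,\lambda]$. Together with (8), this shows that the supremum of $G(\bar\xi)-G(\xi')$ over $\xi'<\bar\xi$ equals $\delta^2\Phi(\theta)$.

To treat $\xi'>\bar\xi$, let $D_l$ be the distance from $\bar\xi$ to the next larger multiple of $2^{-l}$. For $l\ge k$ we have $D_l=2^{-l}$. For $10\le l<k$ we have $D_l\ge\delta$, and (7) gives $2D_l\ge D_l+\theta\delta\ge2\cdot2^{-3l/2}$. In both cases $(\bar\xi,\xi']$ contains at most $2^{3l/2}(\xi'-\bar\xi)$ multiples of $2^{-l}$. It follows that $J(\xi')-J(\bar\xi)\le(\xi'-\bar\xi)/4$, so that (6) is nonpositive for $\xi=\bar\xi$. We conclude $y(\bar\xi)\in Y^{K,(\theta-\theta_0)\delta^2}$.

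On the other hand, no point $y(\bar\xi+t\delta)$ with $|t|\le\theta/2$ lies in $Y^K$. For $t\ge0$ this follows from $\Phi(\theta)>0$, since (8) and (9) give $G(\bar\xi+t\delta)\ge G(\bar\xi)$. For $t<0$ it follows from

$$\frac{G(\bar\xi+t\delta)-G(\lambda)}{\delta^2}=\frac{(t+\theta)^2}2-u(t)+u(-\theta)\ge\frac{\theta^2}8-\frac{\theta^2}{12}>0.$$

Hence $\operatorname{dist}(y(\bar\xi),Y^K)\ge\theta_0\delta/2$.

*Step 5: Proof of b).*

Put $\eta_k:=\min\{1/2,4^k\varepsilon_k\}$, so that $\sum_k\eta_k=\infty$. The situation of Step 3 occurs with $\theta\in(\theta_0,\theta_0+\eta_k]$ if the fractional part of $2^{k-1}\lambda$ lies in

$$I_k:=\big[(1-\theta_0-\eta_k)/2,\ (1-\theta_0)/2\big).$$

By a theorem of Philipp [12], for any sequence of intervals $I_k\subseteq[0,1)$ with infinite total length and for almost every $\lambda$, this happens for infinitely many $k$. For these $k$, Step 4 gives

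$$\rho_K(\varepsilon_k)\ge\theta_02^{-k}/2=\theta_0R\,\psi(\varepsilon_k)/2.$$

Letting $R$ run through $\mathbb N$ completes the proof. □

## 5. Final remarks

We have seen that, for $K>m-1$, truncation together with a discarding test changes the limit set of the enclosures from a part of the boundary of the upper image set to $Y^K$. The construction requires no further evaluation of $f$ or $g$, so one terminal output serves all trade-off bounds. For instance, with three objectives and $K=10$, every point of the truncated enclosure is within distance $O(\varepsilon)$ of a point with trade-off bound $L$ whenever $L>21$. For $10\le L<21$ no $10$-safe rule can guarantee any rate.

The upper estimates use only the compactness of $Y$ and Definition 2.1. They therefore hold without change for the mixed-integer problems from [6, Sec. 5].

Our lower estimates concern rules which see only the terminal output, and they do not cover procedures which solve further global optimization problems. Moreover, the examples at the threshold are irregular, in contrast to the one from Theorem 4.4. We leave open which rates are optimal for $L=K^*$ when the objectives are smooth and the constraints are regular.

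## References

[1] H. Attouch, H. Riahi, *Stability results for Ekeland's ε-variational principle and cone extremal solutions*, Mathematics of Operations Research 18 (1993), 173-201

[2] E.M. Bednarczuk, *Hölder-like properties of minimal points in vector optimization*, Control and Cybernetics 31 (2002), no. 3

[3] J.R. Dorronsoro, *A characterization of potential spaces*, Proceedings of the American Mathematical Society 95 (1985), 21-31

[4] G. Eichfelder, D. Hoff, *Enclosures and local lower and upper bound sets in multiobjective optimization*, arXiv:2612.37315, 2026

[5] G. Eichfelder, P. Kirst, L. Meng, O. Stein, *A general branch-and-bound framework for continuous global multiobjective optimization*, Journal of Global Optimization 80 (2021), 195-227

[6] G. Eichfelder, O. Stein, *Limit sets in global multiobjective optimization*, manuscript, version of December 21, 2021

[7] I. Ekeland, *On the variational principle*, Journal of Mathematical Analysis and Applications 47 (1974), 324-353

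[8] A.M. Geoffrion, *Proper efficiency and the theory of vector maximization*, Journal of Mathematical Analysis and Applications 22 (1968), 618-630

[9] C. Gerth (Tammer), P. Weidner, *Nonconvex separation theorems and some applications in vector optimization*, Journal of Optimization Theory and Applications 67 (1990), 297-320

[10] I. Kaliszewski, *Quantitative Pareto Analysis by Cone Separation Technique*, Springer, 1994

[11] K. Klamroth, R. Lacour, D. Vanderpooten, *On the representation of the search region in multi-objective optimization*, European Journal of Operational Research 245 (2015), 767-778

[12] W. Philipp, *Some metrical theorems in number theory*, Pacific Journal of Mathematics 20 (1967), 109-127

[13] P.K. Shukla, J. Dutta, K. Deb, P. Kesarwani, *On a practical notion of Geoffrion proper optimality in multicriteria optimization*, Optimization 69 (2020), 1513-1539

[14] L. Warnow, *A common quality theory for approximations of the nondominated set in multi-objective optimization*, arXiv:2612.38840, 2026

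[15] A.P. Wierzbicki, *On the completeness and constructiveness of parametric characterizations to vector optimization problems*, OR Spektrum 8 (1986), 73-87
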